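# Optimal subsampling for the marginal model with long clusters and more covariates than sampled subjects

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han and Fu (2023) showed that the generalized estimating equations estimator based on $r$ sampled subjects is asymptotically normal when the number $p$ of covariates is fixed and the number $n$ of measurements per subject satisfies $n^2/r\to0$. We prove asymptotic normality of the same estimator for arbitrary $n$ whenever $p^2/r\to0$. A jackknifed version has the same limit when $\lambda p/n+\log n=o(r)$, where $\lambda\in[1,n]$ measures the serial dependence of the covariates. Thus $p$ may far exceed $r$, without sparsity. An unstructured covariance matrix and nearly optimal sampling probabilities can both be estimated, at no first-order cost, when $n^2+\lambda p=o(nr)$. A lower bound shows that this range cannot be enlarged. The results cover linear, log-linear and logistic models.

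## 1 Introduction

Subsampling replaces a massive data set by a small weighted part of it. Wang et al. (2018) derived A-optimal sampling probabilities for logistic regression. Ai et al. (2021) treated generalized linear models, and Yu et al. (2022) treated Poisson sampling for quasi-likelihood estimation. These papers concern independent observations.

For longitudinal data, Wang et al. (2023) studied subsampling in linear models. Han and Fu (2023) sampled $r$ whole subjects and solved a weighted version of the generalized estimating equations (GEE) of Liang and Zeger (1986). Their Theorem 3.2 gives asymptotic normality for fixed $p$ when $n^2/r\to0$, and they left diverging $p$ open. Li et al. (2025) obtained normality when $p^3/r\to0$, under a moment bound on the whole residual vector that keeps $n$ bounded. Shan et al. (2026) studied response-free cluster sampling and handled large $p$ by a decorrelated score, a technique designed for sparse models. Without subsampling, Xie and Yang (2003) allowed $n$ to diverge and Wang (2011) allowed $p$ to diverge.

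In high dimensions the main obstacle is bias. For independent data, Lin et al. (2024) showed that the ordinary jackknife works while the sample size exceeds $p^{3/2}$, up to logarithms. Zhou et al. (2021) and Koltchinskii and Li (2023) removed higher-order bias by estimating Taylor polynomials without bias. Chang and Kuchibhotla (2026) developed this idea to reach $p\log^2N=o(N)$ for linear regression with $N$ observations. Our correction follows the same principle, in the form of a higher-order jackknife (Quenouille, 1956; Schucany et al., 1971).

In this paper we determine how large $n$ and $p$ can be together. A subsample contains $nr$ measurements, and a model with unstructured covariance has $p+n(n+1)/2$ parameters. For weakly dependent covariates, we show that the limit obtained with the true covariance is attainable exactly when the second number is of smaller order than the first. No logarithmic factor is lost, and the sampling probabilities may depend on all the responses. We also remove the restriction on $n$ for the original estimator.

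Section 2 sets up the model. Section 3 states the limit theorems and the lower bound, and then treats the sampling probabilities. Section 4 discusses limitations. All proofs are in the supplemental material that follows it.

## 2 The marginal model

Subject $i=1,\dots,m$ has responses $Y_i=(y_{i1},\dots,y_{in})^T$ and an $n\times p$ covariate matrix $X_i$ with rows $x_{ij}^T$. Let $g$ be the inverse link and $\nu$ the variance function, and put
$$\sigma(t)=\nu\{g(t)\}^{1/2},\qquad \omega(t)=g'(t)/\sigma(t).$$
The vector $e_i(\beta)$ of Pearson residuals has entries $\{y_{ij}-g(x_{ij}^T\beta)\}/\sigma(x_{ij}^T\beta)$. Let $Z_i(\beta)=\operatorname{diag}_j\{\omega(x_{ij}^T\beta)\}X_i$.

Let $R$ be a positive definite working covariance matrix for $e_i$; it absorbs the dispersion. With $\Omega=R^{-1}$, the GEE are
$$\sum_{i=1}^mU_i(\beta)=0,\qquad U_i(\beta)=n^{-1}Z_i(\beta)^T\Omega\, e_i(\beta).\tag{1}$$
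An omitted argument means the true value $\beta_*$. Put $H=n^{-1}E(Z_i^T\Omega Z_i)$.

The matrix $R$ may be estimated from a pilot sample, which is set aside at random and is not counted among the $m$ subjects. Expectations such as $H$ are then conditional on the pilot. We write $\mathcal F$ for the pilot together with the full data. Norms are Euclidean or spectral. Limits are taken as $r\to\infty$, and $m$, $n$, $p$ and the distribution of the data may depend on $r$.

Define $\lambda$ as the smallest number, not less than one, such that
$$\operatorname{var}\Big\{\sum_{j,l}M_{jl}f_j(x_{ij})h_l(x_{il})\Big\}\le\lambda n\tag{2}$$
for all matrices with $\|M\|\le1$ and all functions with $Ef_j(x_{ij})^4\le1$ and $Eh_l(x_{il})^4\le1$. The Cauchy–Schwarz inequality gives $\lambda\le n$, so (2) is a definition rather than an assumption. Lemma 6 shows that $\lambda=O(1)$ for geometrically $\rho$-mixing covariates, such as independent or Gaussian AR(1) sequences. It also shows that $\lambda=O(q)$ for independent blocks of at most $q$ visits.

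## 3 The optimal subsampling

We first consider general sampling probabilities and then optimize them.

### 3.1 Subsample-based estimator and its asymptotic properties

Draw $r$ subjects with replacement, with probabilities $\pi_1,\dots,\pi_m$. Let $N_i$ be the number of times subject $i$ is drawn, and let $w_i=N_i/(r\pi_i)$. The weighted GEE of Han and Fu (2023) are
$$\sum_{i=1}^mw_iU_i(\beta)=0.\tag{3}$$
Their asymptotic covariance matrix, with population quantities in place of plug-in values, is
$$V=\frac1{rm^2}\sum_{i=1}^m\frac{H^{-1}U_iU_i^TH^{-1}}{\pi_i}.$$
We use the following conditions, in which $K\ge1$ is a constant.

(i) The subjects are independent and identically distributed, $E(y_{ij}\mid X_i)=g(x_{ij}^T\beta_*)$, and $\|\beta_*\|\le K$.

(ii) $E\exp\{(x_{ij}^Tu)^2/K\}\le2$ for all unit vectors $u$, and $n^{-1}E(X_i^TX_i)\succeq I/K$.

(iii) The function $\omega$ is positive. The functions $\sigma$ and $1/\omega$, and the functions $\omega$, $1/\sigma$ and $g/\sigma$ with their first two derivatives, are bounded in absolute value by $Ke^{K|t|}$.

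(iv) The eigenvalues of $\operatorname{cov}(e_i\mid X_i)$ lie in $[1/K,K]$. For all unit $u$, $E\{(u^Te_i)^4\mid X_i\}\le b_i$, where $b_i$ is a function of $X_i$ with $Eb_i^2\le K$.

(v) $\|\Omega\|\le K$ and $H\succeq I/K$.

(vi) $r\le m$, the $\pi_i$ are $\mathcal F$-measurable, and $\pi_i\ge1/(Km)$.

(vii) The functions $1/\sigma$ and $g/\sigma$ extend to entire functions bounded by $Ke^{K|t|}$.

Conditions (iii) and (vii) hold in the linear, log-linear and logistic models, where $(1/\sigma,g/\sigma)$ equals $(1,t)$, $(e^{-t/2},e^{t/2})$ and $(2\cosh(t/2),e^{t/2})$, respectively. For discrete responses and growing $n$, condition (iv) essentially asks for a bounded linear predictor, which Han and Fu also assume. Condition (v) holds, after enlarging $K$, whenever the eigenvalues of $R$ are bounded away from zero and infinity. The matrix $R$ need not be correctly specified.

Below, $a$ is any non-random sequence of unit vectors, and $\Rightarrow$ denotes convergence in distribution given $\mathcal F$, in probability.

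**Theorem 3.1.** *Assume (i)–(vi) and $p^2/r\to0$, and let $n$ be arbitrary. With probability tending to one, (1) and (3) have roots. Let $\hat\beta_g$ and $\tilde\beta_r$ be the respective roots nearest to $\beta_*$. Then $\|\tilde\beta_r-\beta_*\|^2=O_p\{p/(nr)\}$ and*
$$(a^TVa)^{-1/2}a^T(\tilde\beta_r-\hat\beta_g)\Rightarrow\mathcal N(0,1).$$
*For fixed $p$, also $V^{-1/2}(\tilde\beta_r-\hat\beta_g)\Rightarrow\mathcal N(0,I)$.*

Theorem 3.1 removes the condition $n^2/r\to0$ and weakens $p^3/r\to0$ to $p^2/r\to0$. To go further we correct the bias.

Let the number of draws now be Poisson with mean $r$, so that the $N_i$ are independent given $\mathcal F$. Divide the subjects in advance into $L$ groups of equal size, discarding fewer than $L$ subjects if necessary. Given a pilot estimate $\beta_0$, freeze the left factor of $U_i$ and write
$$\psi_i(v)=n^{-1}Z_i(\beta_0)^T\Omega\,e_i(\beta_0+v).$$
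For a step size $\alpha>0$ and a nonempty set $S\subset\{1,\dots,L\}$, put
$$T_S(v)=v+\frac{\alpha L}{|S|m}\sum_{t\in S}\ \sum_{i\text{ in group }t}w_i\psi_i(v).$$
A fixed point of $T_S$ solves the weighted equations for the groups in $S$.

For any map $T$ analytic at zero, the equation $v=zT(v)$ has a unique formal solution $v=\sum_{l\ge1}z^lF_l(T)$, found by comparing coefficients. Each $F_l$ is a real homogeneous polynomial of degree $l$ in the Taylor coefficients of $T$ of order less than $l$. Put $F=F_1+\dots+F_L$. The jackknifed estimator is
$$\check\beta_r=\beta_0+\frac1{L!}\sum_{S\ne\emptyset}(-1)^{L-|S|}|S|^L\,F(T_S).\tag{4}$$

**Theorem 3.2.** *Assume (i)–(vii), and fix a sufficiently small $\alpha$, depending only on $K$. Put $\varepsilon=\|\beta_0-\beta_*\|$ and $\Delta=(L+\lambda p/n)/r$. There are constants $c_0,C_0,C>0$, depending only on $K$ and $\alpha$, with the following property. If $\varepsilon\le c_0$, $\Delta\le c_0$ and $L\ge C_0\log(2nr)$, then, given the pilot,*
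$$nr\,E\Big\{a^T(\check\beta_r-\beta_*)-\frac1m\sum_{i=1}^mw_i\,a^TH^{-1}U_i\Big\}^2\le C(\varepsilon^2+\Delta).\tag{5}$$
*In particular, suppose that $L=\lceil C_0\log(2nr)\rceil$, that $\varepsilon=o_p(1)$, and that*
$$\lambda p/n+\log n=o(r).\tag{6}$$
*Then, with $\bar\beta=\beta_*+m^{-1}\sum_iH^{-1}U_i$,*
$$(a^TVa)^{-1/2}a^T(\check\beta_r-\bar\beta)\Rightarrow\mathcal N(0,1).\tag{7}$$
*The centre $\bar\beta$ may be replaced by $\hat\beta_g$ if $p^2=o(m)$, and by $\beta_*$ if $r=o(m)$.*

For bounded $\lambda$, condition (6) permits $p=o(nr)$. With $n=\sqrt r$, for example, the theorem of Han and Fu does not apply even for $p=1$, whereas (7) holds for $p=o(r^{3/2})$. For arbitrary dependence among the covariates, (6) permits $p=o(r)$. Step 1 of Algorithm 1 below supplies a consistent $\beta_0$ from a pilot of size $o(r)$ whenever (6) holds.

**Remark 1.** Theorems 3.1 and 3.2 remain true, with $\lambda$ replaced by $n$, if the upper bounds in (iv) are assumed only for the vector $\Omega e_i$ and for the individual $e_{ij}$. Their proofs use the stronger form only for the variance bound in Lemma 2(a), which then follows from the Cauchy–Schwarz inequality. Subject to (v), this admits a random subject effect fitted with an exchangeable working matrix.

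### 3.2 The optimal subsampling probability

Suppose now that $\operatorname{cov}(e_i\mid X_i)=R_*$ is non-random but otherwise unknown. Let $U_i^*$, $H_*$ and $V_*$ be computed with $R=R_*$, and put $\phi_i=H_*^{-1}U_i^*$. As in Theorem 3.3 of Han and Fu (2023), the Cauchy–Schwarz inequality shows that $\operatorname{tr}V_*$ is minimized by $\pi_i\propto\|\phi_i\|$, and that the minimum is
$$v_{\min}=r^{-1}\Big(m^{-1}\sum_i\|\phi_i\|\Big)^2.$$

Write $[A]_k$ for the symmetric matrix $A$ with its eigenvalues clipped to $[1/k,k]$. Let $K_1$ be a sufficiently large constant, depending only on $K$, and fix $\vartheta\in(0,1)$. Mixing with uniform probabilities in Step 4 follows Ma et al. (2015).

**Algorithm 1.** The pilot has four disjoint parts of $r_0$ subjects each, with $r_0$ even.

**Step 1.** On the first part, start from $\beta^{(1)}=0$. For $t=1,\dots,r_0$, let $\beta^{(t+1)}$ be the projection onto $\{\|\beta\|\le K\}$ of
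$$\beta^{(t)}+\frac{K_1}{n(t+1)}X_t^T\{Y_t-g(X_t\beta^{(t)})\}.$$

**Step 2.** Apply (4) to the second part, with starting value $\beta^{(r_0+1)}$, $R=I$, uniform probabilities, and both $m$ and $r$ equal to the size of that part. Call the result $\beta_0$.

**Step 3.** On the third part, let $\hat R$ be the average of $\xi_k\xi_k^T$, where $\xi_k=\{e_{2k}(\beta_0)-e_{2k-1}(\beta_0)\}/\sqrt2$. Set $R=[\hat R]_K$.

**Step 4.** On the fourth part, let $\hat H$ be the average of $n^{-1}Z_i(\beta_0)^T\Omega Z_i(\beta_0)$. For the $m$ main subjects set
$$\hat\phi_i=[\hat H]_{K_1}^{-1}U_i(\beta_0),\qquad \pi_i=(1-\vartheta)\frac{\|\hat\phi_i\|}{\sum_j\|\hat\phi_j\|}+\frac\vartheta m.$$

**Step 5.** Draw the subsample and compute $\check\beta_r$. With $\bar\phi=\sum_iw_i\hat\phi_i/\sum_iw_i$, compute
$$\hat V=\frac1{rm^2}\sum_i\frac{w_i(\hat\phi_i-\bar\phi)(\hat\phi_i-\bar\phi)^T}{\pi_i}.$$

In Steps 2 and 5, $\alpha$ and $L$ are chosen as in Theorem 3.2.

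**Theorem 3.3.** *Assume (i)–(iv), (vii), $r\le m$, $\operatorname{cov}(e_i\mid X_i)=R_*$ and*
$$n^2+\lambda p=o(nr).\tag{8}$$
*Choose $r_0=o(r)$ with $n^2+\lambda p=o(nr_0)$. Then Algorithm 1 has the following properties.*

*(a) The limit (7) holds with $V$, $\bar\beta$ and $\hat\beta_g$ computed from the true matrix $R_*$.*

*(b) $a^T\hat Va/a^TV_*a\to1$ in probability.*

*(c) $\operatorname{tr}V_*\le\{(1-\vartheta)^{-1}+o_p(1)\}\,v_{\min}$.*

*Parts (a) and (b) also hold for any other probabilities satisfying (vi).*

To see that (8) is sharp, let $q$ divide $n$ and take $x_{ij}=(1,\zeta_{ij}^T)^T$. Here $\zeta_{ij}\sim\mathcal N(0,I_{p-1})$ is constant on blocks of $q$ visits and independent between blocks, so that $\lambda=O(q)$. Let $\mathcal M$ be the class of models $Y_i=X_i\beta_*+e_i$ in which $\|\beta_*\|\le2$, the error $e_i\sim\mathcal N(0,R_*)$ is independent of $X_i$, and the eigenvalues of $R_*$ lie in $[1/3,3]$.

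**Theorem 3.4.** *Let sampling be uniform, and let $\hat\beta_1$ be any estimator of the intercept computed from the subsample and a pilot of size $o(r)$. If $(n^2+qp)/(nr)$ does not tend to zero, then there is a sequence of models in $\mathcal M$ along which $(V_*)_{11}^{-1/2}(\hat\beta_1-\beta_{*1})$ does not converge in distribution to $\mathcal N(0,1)$.*

Hence, for $r=o(m)$ and every block length $q$, this normal limit is attainable throughout $\mathcal M$ if and only if $n^2+qp=o(nr)$.

## 4 Conclusions

The uncorrected subsample estimator needs no restriction on the cluster size. After bias correction, long clusters enlarge the admissible number of covariates by a factor $n/\lambda$. Efficient use of an unstructured covariance matrix requires $n=o(r)$ rather than $n^2=o(r)$.

There are three limitations. First, our conditions concern a sampling model, whereas those of Han and Fu concern the realized data, and neither set contains the other. Second, (4) has $2^L-1$ terms. Its cost is polynomial in $nr$ and does not depend on $m$, but the degree and the tuning constants depend on $K$, and we have not studied its numerical performance. Third, Theorem 3.4 concerns uniform sampling and the variance $V_*$. It does not exclude normal limits with a larger variance outside the range (8).

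## Supplemental material: proofs

### S1 Preliminary bounds

The constants $c,C>0$ depend only on $K$, and on $\alpha$ and $\vartheta$ once these are fixed. The pilot is held fixed in S1–S3. We drop the subject index from $x_j$ and $e_j$, and put $\eta_j=x_j^T\beta_*$.

Call a function of $X_i$ *tame* if each of its moments is bounded by a constant depending only on $K$ and the order. By (ii), the following are tame:

- $x_j^Tu$ for unit $u$;
- $\exp(C|x_j^T\beta|)$ for bounded $\beta\in\mathbb C^p$;
- $\exp(C\|x_j\|/\sqrt p)$, by Jensen's inequality;
- products of boundedly many tame functions.

For a function $\xi_i$ of subject $i$, write $\mathbb P_m\xi=m^{-1}\sum\xi_i$ and $\mathbb P_r\xi=m^{-1}\sum w_i\xi_i$. Conditioning on $\mathcal F$ and using (vi) gives, for a fixed or a Poisson number of draws,
$$E\|\mathbb P_r\xi-E\xi_i\|^2\le(K+1)E\|\xi_i\|^2/r.\tag{9}$$

**Lemma 1.** *Assume (i)–(vi). For unit $u$, $E(u^TU_i)^2\ge c/n$ and $E(u^TU_i)^4\le C/n^2$. Moreover, $nr\,a^TVa\ge c$ with probability tending to one, and*
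$$(a^TVa)^{-1/2}a^TH^{-1}(\mathbb P_r-\mathbb P_m)U\Rightarrow\mathcal N(0,1).$$

*Proof.* Put $f=Z_iu$. Its entries are tame, so $\|H\|\le C$. Since $u^TU_i=n^{-1}(\Omega f)^Te_i$, the fourth-moment bound follows from (iv). Also
$$n/K\le Ef^T\Omega f\le(Cn\,E\|\Omega f\|^2)^{1/2},$$
so $E\|\Omega f\|^2\ge cn$. This and (iv) give the lower bound.

Let $\xi_i=\sqrt n\,a^TH^{-1}U_i$. Hölder's inequality gives $E|\xi_i|\ge c$. Hence
$$nr\,a^TVa=m^{-2}\sum_i\xi_i^2/\pi_i\ge(\mathbb P_m|\xi|)^2\ge c$$
with probability tending to one.

Given $\mathcal F$, one draw of $\xi_i/(m\pi_i)$ has mean $\mathbb P_m\xi=o_p(1)$ and second moment $nr\,a^TVa$. Its third absolute moment is at most $K^2\mathbb P_m|\xi|^3=O_p(1)$. For $r$ draws, Lyapunov's theorem applies. For a Poisson number of draws, the log characteristic function of $\sqrt r(\mathbb P_r-\mathbb P_m)\xi$ is $-t^2nr\,a^TVa/2+O_p(|t|^3/\sqrt r)$, which gives the same limit. ∎

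For fixed $p$, a finite net shows that the lower bound on $\mathbb P_m|\xi|$ is uniform in $a$. The same argument then gives the vector form of the limit.

### S2 Proof of Theorem 3.1

Let $J_i=-\partial U_i/\partial\beta^T$ at $\beta_*$. Then $EJ_i=H$, and $E(u^TJ_iv)^2\le C$ for unit $u,v$ by the Cauchy–Schwarz inequality. Put $\tau=\{p/(nr)\}^{1/2}$. By (9), for any non-random unit $u$,
$$\|\mathbb P_rU\|=O_p(\tau),\qquad\|\mathbb P_rJ-H\|=O_p(p/\sqrt r),\qquad\|(\mathbb P_rJ-H)^Tu\|=O_p(\sqrt{p/r}).$$

We next bound $B_i(v)=U_i(\beta_*+v)-U_i+J_iv$ for $\|v\|\le p^{-1/2}$. Fix a unit $u$ and put $f=Z_iu$. Let $f^{(1)},e^{(1)}$ be the increments of $Z_i(\beta)u$ and $e_i(\beta)$ between $\beta_*$ and $\beta_*+v$. Let $f^{(2)},e^{(2)}$ be these increments minus their linear parts. Then
$$n\,u^TB_i(v)=f^{(1)T}\Omega e^{(1)}+f^{(2)T}\Omega e_i+f^T\Omega e^{(2)}.$$
Since $|x_j^Tv|\le\|x_j\|/\sqrt p$, condition (iii) gives tame $M_j$, not depending on $v$, such that
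$$|f_j^{(k)}|\le M_j|x_j^Tv|^k,\qquad|e_j^{(k)}|\le M_j(1+|e_j|)|x_j^Tv|^k\qquad(k=1,2).$$
Thus $|u^TB_i(v)|\le v^TQ_iv$, where $Q_i=n^{-1}\sum_jd_jx_jx_j^T$ and
$$d_j=KM_j^2\{1+(1+|e_j|)^2\}+M_j|(\Omega e_i)_j|+M_j(1+|e_j|)|(\Omega f)_j|.$$

For tame $\zeta_j\ge0$ there are tame $M_j'$ with
$$d_j\zeta_j\le M_j'(1+e_j^2)+(\Omega e_i)_j^2+(\Omega f)_j^2.$$
By (iv) and (v), $n^{-1}\sum_jd_j\zeta_j$ therefore has a bounded second moment. Taking $\zeta_j=(x_j^Tv)^2$ with unit $v$ gives $\|EQ_i\|\le C$. Taking $\zeta_j=\|x_j\|^2/p$ gives $E\|Q_i\|_F^2\le Cp^2$, where $\|\cdot\|_F$ is the Frobenius norm.

Now (9) gives $E\|\mathbb P_rQ\|^2\le C(1+p^2/r)\le C$. Letting $u$ also run over a basis, we obtain, uniformly in $\|v\|\le p^{-1/2}$,
$$|u^T\mathbb P_rB(v)|\le O_p(1)\|v\|^2,\qquad\|\mathbb P_rB(v)\|\le O_p(\sqrt p)\|v\|^2.$$

Consider the continuous map
$$v\mapsto v+H^{-1}\mathbb P_rU(\beta_*+v)=H^{-1}\{\mathbb P_rU-(\mathbb P_rJ-H)v+\mathbb P_rB(v)\}.$$
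Since $p/\sqrt r\to0$ and $\tau\sqrt p\to0$, it sends the ball of radius $M\tau$ into itself with probability at least $1-C/M^2-o(1)$. Brouwer's theorem gives a root, and so $\|\tilde\beta_r-\beta_*\|=O_p(\tau)$. At this root the same identity gives
$$a^T(\tilde\beta_r-\beta_*)=a^TH^{-1}\mathbb P_rU+O_p(\tau\sqrt{p/r}+\tau^2)=a^TH^{-1}\mathbb P_rU+o_p\{(nr)^{-1/2}\}.$$

The argument also applies to $\mathbb P_m$. Hence, whenever $p^2=o(m)$,
$$a^T(\hat\beta_g-\bar\beta)=o_p\{(nm)^{-1/2}\}.\tag{10}$$
Subtract the two expansions and apply Lemma 1. ∎

### S3 Proof of Theorem 3.2

Put $\delta=\beta_*-\beta_0$ and $\psi(v)=E\psi_i(v)$. For complex variables, $\operatorname{var}\xi$ means $E|\xi-E\xi|^2$. The next lemma is where the gain $n/\lambda$ enters.

**Lemma 2.** *Let $\varepsilon\le1/2$, let $u\in\mathbb C^p$ be a unit vector, and let $v,v'\in\mathbb C^p$.*

*(a) If $\|v\|\le2$, then $\|\psi(v)\|\le C$ and $\operatorname{var}\{u^T\psi_i(v)\}\le C\lambda/n$.*

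*(b) If $\|v\|,\|v'\|\le1$, then $\operatorname{var}[u^T\{\psi_i(v)-\psi_i(v')\}]\le C\lambda\|v-v'\|^2/n$.*

*(c) $\psi(\delta)=0$, $\|D\psi(\delta)+H\|\le C\varepsilon$, and $E|u^T\{\psi_i(\delta)-U_i\}|^2\le C\varepsilon^2/n$.*

*Proof.* Put $t_j=x_j^T(\beta_0+v)$. Then $e_i(\beta_0+v)=\Lambda e_i+h$, where $\Lambda$ is diagonal and
$$\Lambda_j=\frac{\sigma(\eta_j)}{\sigma(t_j)},\qquad h_j=\frac{g(\eta_j)-g(t_j)}{\sigma(t_j)}.$$
These are tame functions of $x_j$ by (iii) and (vii), and so are the entries of $f=Z_i(\beta_0)u$. We have
$$n\,u^T\psi_i(v)=f^T\Omega h+f^T\Omega\Lambda e_i.$$
The first term has mean $O(n)$. Its variance is at most $C\lambda n$, by (2) applied to real and imaginary parts.

Given $X_i$, the second term has mean zero and variance at most $K\sum_j|(\Omega f)_j\Lambda_j|^2$. This sum is the average of $|\sum_js_j(\Omega f)_j\Lambda_j|^2$ over independent random signs $s_j$. For fixed signs, apply (2) with the matrix $\Omega\operatorname{diag}(s_j)$, and then average. This gives
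$$E\sum_j|(\Omega f)_j\Lambda_j|^2\le C\lambda n+\sum_j|E\{(\Omega f)_j\Lambda_j\}|^2\le C\lambda n+C\,E\|\Omega f\|^2\le C\lambda n,$$
which proves (a).

By (vii) and dominated convergence, $v\mapsto u^T\{\psi_i(v)-\psi(v)\}$ is holomorphic with values in $L^2$. So (b) follows from (a) and Cauchy's estimate.

For (c), note that $\psi_i(\delta)=n^{-1}Z_i(\beta_0)^T\Omega e_i$ and $D\psi(\delta)=-n^{-1}E\{Z_i(\beta_0)^T\Omega Z_i\}$. It remains to use $E\|\{Z_i(\beta_0)-Z_i\}u\|^2\le Cn\varepsilon^2$ and (iv). ∎

Let $\mathcal A$ be the space of bounded holomorphic maps from $\{v\in\mathbb C^p:\|v\|<\rho\}$ to $\mathbb C^p$, with norm $\|T\|_\infty=\sup_v\|T(v)\|/\rho$. We use the theorem of Earle and Hamilton (1970): a holomorphic map of a bounded domain into a subset at positive distance from its boundary has a unique fixed point, and its iterates converge to that point. Thus $\operatorname{Fix}(T)$ is defined whenever $\|T\|_\infty<1$.

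**Lemma 3.** *Fix $\kappa\in(0,1/6)$ and $\rho\le1$. In this lemma $C$ depends only on $\kappa$.*

*(a) Let $\|T\|_\infty\le1-2\kappa$ and $v=\operatorname{Fix}(T)$. Then $\|\{I-DT(v)\}^{-1}\|\le C$,*
$$D\operatorname{Fix}(T)[h]=\{I-DT(v)\}^{-1}h(v),$$
*and*
$$\|F(T)-\operatorname{Fix}(T)\|+\|DF(T)-D\operatorname{Fix}(T)\|\le C(1-\kappa)^L.$$

*(b) If $\|T\|_\infty\le1-6\kappa$ and $G\in\mathcal A$, then $\|F(T+G)\|+\|DF(T+G)\|\le C\exp(CL\|G\|_\infty)$.*

*Proof.* The iterates $T^k(0)$ are uniformly bounded and holomorphic in $T$. By Vitali's theorem, $\operatorname{Fix}$ is holomorphic on finite-dimensional affine sections of the open unit ball of $\mathcal A$.

The Taylor coefficients of $z\mapsto\operatorname{Fix}(zT)$ are the $F_l(T)$. Cauchy's estimates give, for every $T\in\mathcal A$,
$$\|F_l(T)\|\le\rho\|T\|_\infty^l,\qquad\|DF_l(T)\|\le\rho(\|T\|_\infty+\kappa)^l/\kappa.$$
Summing over $l>L$ gives the truncation bound in (a). Summing over $l\le L$ gives (b).

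Differentiating the fixed-point equation gives $\{I-DT(v)\}D\operatorname{Fix}(T)[h]=h(v)$. For constant $h$, Cauchy's estimate gives $\|D\operatorname{Fix}(T)[h]\|\le\|h\|/(2\kappa)$. Hence $I-DT(v)$ is onto, and its inverse has norm at most $1/(2\kappa)$. ∎

The next lemma combines three classical tools: the polar form of a polynomial (Ramshaw, 1989), the decomposition of Hoeffding (1948), and the orthogonality of complex Gaussian monomials (Bargmann, 1961). A standard complex Gaussian variable $\gamma$ satisfies $E|\gamma|^2=1$ and $E\gamma^2=0$.

**Lemma 4.** *Let $f$ be a real polynomial of degree at most $L$. Let $\theta_1,\dots,\theta_L$ be independent random vectors with mean $\theta$ and covariance matrices bounded by $Ls_0\Sigma$. Write $\bar\theta_S$ for their average over $S$, and $\bar\theta$ for the overall average. Then*
$$\mathcal B=\frac1{L!}\sum_{S\ne\emptyset}(-1)^{L-|S|}|S|^Lf(\bar\theta_S)$$
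*is affine in each $\theta_t$. For $s\ge es_0$ and a standard complex Gaussian vector $\gamma$,*
$$E\{\mathcal B-f(\theta)-Df(\theta)[\bar\theta-\theta]\}^2\le(es_0/s)^2\,E|f(\theta+\sqrt s\,\Sigma^{1/2}\gamma)-f(\theta)|^2.$$

*Proof.* Apply the polarization identity to the homogeneous polynomial $(z,x)\mapsto z^Lf(x/z)$. It shows that $\mathcal B$ is the unique symmetric multi-affine function that equals $f(x)$ when all its arguments equal $x$.

Write $f(\theta+x)=\sum_j\langle f_j,x^{\otimes j}\rangle$ with symmetric tensors $f_j$. By uniqueness,
$$\mathcal B=\sum_{j=0}^L\binom Lj^{-1}\sum_{|S|=j}\Big\langle f_j,\bigotimes_{t\in S}(\theta_t-\theta)\Big\rangle.$$
The terms for different $S$ are orthogonal. Put $A_j=\langle f_j,\Sigma^{\otimes j}f_j\rangle$. The terms with $|S|=j$ contribute at most
$$\binom Lj^{-1}(Ls_0)^jA_j\le(js_0)^jA_j\le j!\,(es_0)^jA_j$$
to the second moment. By Wick's formula, the Gaussian expectation in the statement equals $\sum_{j\ge1}j!\,s^jA_j$. Compare the terms with $j\ge2$. ∎

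We now prove the theorem in four steps.

**Step 1: the population map.** Put $T(v)=v+\alpha\psi(v)$, with $\alpha\|H\|\le1$. Lemma 2 and Cauchy's estimate give $\|D\psi(v)+H\|\le C(\varepsilon+\|v\|)$ for $\|v\|\le1$. Choose the constant $\rho$, and then $c_0$, small enough that $\|\delta\|<\rho$ and $\|DT(v)\|\le1-\alpha/(2K)$ for $\|v\|<\rho$.

Since $T(\delta)=\delta$, a further reduction of $c_0$ gives $\|T\|_\infty\le1-6\kappa$ with $\kappa=\alpha/(24K)$. Thus $\operatorname{Fix}(T)=\delta$. Choose $C_0$ so that $(1-\kappa)^L\le(2nr)^{-2}$.

Let $\chi_1,\chi_2,\dots$ be a real orthonormal basis of the mean-zero square-integrable functions of one subject. Put $\psi^{(0)}=\psi$ and $\psi^{(k)}(v)=E\{\psi_i(v)\chi_k\}$ for $k\ge1$. Parseval's identity gives
$$\sum_{k\ge1}|u^T\psi^{(k)}(v)|^2=\operatorname{var}\{u^T\psi_i(v)\}.\tag{11}$$
Since $\lambda\le n$, Lemma 2(a) implies $\|\sum_{k\ge0}z_k\psi^{(k)}\|_\infty\le C\|z\|$ for finite sums. By duality, every bounded linear functional $\ell$ on $\mathcal A$ satisfies
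$$\sum_{k\ge0}|\ell(\psi^{(k)})|^2\le C\|\ell\|^2.\tag{12}$$

**Step 2: a Gaussian perturbation.** Put $s=c_1/(L+\lambda p/n)$ for a small constant $c_1$. Taking $c_0$ small relative to $c_1$ ensures $s\ge e(K+1)/r$. With independent standard complex Gaussian $\gamma_k$, let
$$G=\alpha\sqrt s\sum_{k=0}^d\gamma_k\psi^{(k)},\qquad G_0=\alpha\sqrt s\,\gamma_0\psi.$$
We claim that, uniformly in $d$,
$$E|a^T\{F(T+G)-F(T)\}|^2\le Cs/n.\tag{13}$$

Consider the real Gaussian process $\operatorname{Re}u^T(G-G_0)(v)$, indexed by $\|u\|\le1$ and $\|v\|<\rho$. By Parseval's identity and Lemma 2(a,b), its increments have standard deviation at most
$$C(s\lambda/n)^{1/2}(\|u-u'\|+\|v-v'\|).$$
The Sudakov–Fernique inequality, with a linear process on a bounded subset of $\mathbb R^{4p}$ for comparison, gives $E\|G-G_0\|_\infty\le C(s\lambda p/n)^{1/2}$. Hence $E\|G\|_\infty\le C\sqrt{c_1}\le\kappa$.

Moreover, $\|G\|_\infty$ is a $C\sqrt s$-Lipschitz function of $\gamma$. Gaussian concentration gives
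$$\Pr(\|G\|_\infty>\kappa+t)\le\exp\{-Lt^2/(Cc_1)\}.$$
For any given constant $C'$, a sufficiently small $c_1$ therefore gives
$$E\big[\exp(C'L\|G\|_\infty)\,1\{\|G\|_\infty>2\kappa\}\big]\le Ce^{-L}\le C(nr)^{-2}.\tag{14}$$
The same bound holds for $G_0$.

Given $\gamma_0$, the variable $a^TF(T+G)$ is a holomorphic polynomial in $\gamma_1,\dots,\gamma_d$. Its monomials are orthogonal. So its conditional mean is $a^TF(T+G_0)$, and its conditional variance is at most the conditional expectation of
$$\alpha^2s\sum_{k=1}^d|a^TDF(T+G)[\psi^{(k)}]|^2.\tag{15}$$

We treat the mean first. The map $T+G_0$ only rescales $\psi$, so it still fixes $\delta$. Lemma 3 and (14) give $E\|F(T+G_0)-F(T)\|^2\le C(nr)^{-2}$.

We turn to (15). By Lemma 3, (12) and (14), we may restrict to the event $\|G\|_\infty\le2\kappa$ and replace $DF$ by $D\operatorname{Fix}$, at an expected cost of $C(nr)^{-2}$. On this event let $v=\operatorname{Fix}(T+G)$. Lemma 3(a) shows that the sum in (15) becomes $\sum_k|u^T\psi^{(k)}(v)|^2$ for some $u$ with $\|u\|\le C$. By (11), Lemma 1 and Lemma 2(b,c), it is at most
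$$C(1+\lambda\|v-\delta\|^2)/n.$$

The map $T+G-G(\delta)$ fixes $\delta$, and the segment joining it to $T+G$ lies in $\{\|\cdot\|_\infty\le1-2\kappa\}$. Hence $\|v-\delta\|\le C\|G(\delta)\|$ by Lemma 3(a). Finally,
$$\lambda E\|G(\delta)\|^2\le\lambda\alpha^2s\,E\|\psi_i(\delta)\|^2\le Cs\lambda p/n\le C.$$
Since $s\ge1/r$, these bounds prove (13).

**Step 3: the nonlinear part of the jackknife.** Let $\bar T=T_{\{1,\dots,L\}}$, so that $\bar T-T=\alpha(\mathbb P_r\psi_\cdot-\psi)$. Put
$$\Gamma=a^T\{\check\beta_r-\beta_0-F(T)-DF(T)[\bar T-T]\}.$$
By Lemma 4, $\Gamma$ is affine in each weight $w_i$, with coefficients that do not involve $\pi$. Given $\mathcal F$, the weights are independent with mean one. Expanding in products of the $w_i-1$ gives
$$E(\Gamma^2\mid\mathcal F)=\sum_{A\subset\{1,\dots,m\}}\Gamma_A^2\prod_{i\in A}\operatorname{var}(w_i\mid\mathcal F),$$
where the $\Gamma_A$ depend only on the data.

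Each variance equals $1/(r\pi_i)\le Km/r$. We may therefore bound $E\Gamma^2$ by its value for independent weights that are independent of the data and have mean one and variance $Km/r$. This removes the dependence between groups that $\pi$ creates.

For such weights, let $\theta_t$ list the Taylor coefficients of $T_{\{t\}}$ of order less than $L$. The $\theta_t$ are independent, and their common mean lists the coefficients of $T$. Their covariance matrices are at most $L(K+1)\Sigma/r$, where $\Sigma$ is the second-moment matrix of the coefficients of $\alpha\psi_i$.

By Parseval's identity, the coefficients of $G$ have covariance tending to $s\Sigma$ as $d\to\infty$. Lemma 4 with $s_0=(K+1)/r$, together with (13), yields
$$E\Gamma^2\le\frac C{r^2s^2}\cdot\frac sn\le\frac{C\Delta}{nr}.$$

**Step 4: the linear part.** Put $J=-D\psi(\delta)$. By Lemma 3(a), $\|J^{-1}\|\le C$, $\|F(T)-\delta\|\le C(nr)^{-2}$, and
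$$a^TDF(T)[\bar T-T]=a^TJ^{-1}\mathbb P_r\psi_\cdot(\delta)+\ell(\mathbb P_r\psi_\cdot-\psi),\qquad\|\ell\|\le C(nr)^{-2}.$$
The functional $\ell$ involves only finitely many Taylor coefficients and the value at $\delta$. So $E|\ell(\psi_i)|^2=\sum_{k\ge0}|\ell(\psi^{(k)})|^2$, and by (9) and (12) the last term has second moment at most $C(nr)^{-4}$.

By Lemma 2(c), $a^T\{J^{-1}\psi_i(\delta)-H^{-1}U_i\}$ has mean zero and second moment at most $C\varepsilon^2/n$. Applying (9) and adding the bound of Step 3 proves (5).

Under (6) we have $\Delta\to0$, so (7) follows from (5) and Lemma 1. The two changes of centre follow from (10) and from $E\{a^T(\bar\beta-\beta_*)\}^2\le C/(nm)$. ∎

### S4 Proof of Theorem 3.3

For random matrices $A$ of arbitrary dimension, write $A\leadsto0$ if $\sup_{\|u\|=1}E\|Au\|^2\to0$, the supremum being over non-random $u$.

**Lemma 5.** *Let $A$ be random and positive semidefinite, and let $B$ be non-random and symmetric with eigenvalues in $[1/k,k]$. If $(I+A)^{-1}-(I+B)^{-1}\leadsto0$, then $[A]_k^{-1}-B^{-1}\leadsto0$, at a rate depending only on $k$ and the assumed rate.*

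*Proof.* Put $A_1=(I+A)^{-1}$ and $B_1=(I+B)^{-1}$. The identity
$$A_1^j-B_1^j=\sum_{l<j}A_1^l(A_1-B_1)B_1^{j-1-l}$$
shows that $f(A_1)-f(B_1)\leadsto0$ for every polynomial $f$. The reciprocal of the clipped value of $x\ge0$ extends to a continuous function of $1/(1+x)\in[0,1]$. Apply the Weierstrass approximation theorem. ∎

**The pilot estimate.** For $\|\beta\|\le K$ and unit $u$, conditions (ii) and (iii) and the Cauchy–Schwarz inequality give
$$K^{-2}\le\Big\{n^{-1}\sum_jE(x_j^Tu)^2\Big\}^2\le Cn^{-1}\sum_jE\{g'(x_j^T\beta)(x_j^Tu)^2\}.$$
The same argument with $\omega^2$ in place of $g'$ verifies (v) for every $R$ with eigenvalues in $[1/K,K]$.

Consider the vector $n^{-1}X_t^T\{Y_t-g(X_t\beta)\}$. By the last display, the inner product of its mean with $\beta-\beta_*$ is at most $-c\|\beta-\beta_*\|^2$. By (2) and (iv), its second moment is at most $CD$, where $D=1+\lambda p/n$.

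If $cK_1\ge1$, the mean squared errors $d_t$ in Step 1 of the algorithm therefore satisfy
$$d_{t+1}\le\Big(1-\frac2{t+1}\Big)d_t+\frac{CD}{(t+1)^2}.$$
Induction gives $d_{r_0+1}\le CD/r_0\to0$.

Theorem 3.2 now applies to Step 2. Summing (5) over a basis and using (9) gives $\varepsilon^2=O_p\{p/(nr_0)\}$. We condition on the first two parts of the pilot, and may assume that $\lambda\varepsilon^2\to0$ and $n\varepsilon^2/p\to0$.

**The covariance estimate.** Write $e_i(\beta_0)=\Lambda e_i+h$ as in Lemma 2. The $L^4$ norms of $\Lambda_j-1$ and $h_j$ are at most $C\varepsilon$. For unit $u$, apply (2) with $M=u\mathbf 1^T/\sqrt n$ and constant second factors to obtain $\operatorname{var}(u^Th)\le C\lambda\varepsilon^2$. Also $E\{u^T(\Lambda-I)e_i\}^2\le C\varepsilon^2$.

Thus $u^T\xi_k$ lies within $C\sqrt\lambda\,\varepsilon$, in $L^2$, of a variable with mean zero, variance $u^TR_*u$ and bounded fourth moment. In particular, $\|E\hat R-R_*\|\to0$.

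Let $\epsilon_R\in[0,K]$ be the positive part of the largest eigenvalue of $R_*-\hat R$. We bound it by truncation, in the manner of Koltchinskii and Mendelson (2015). The function $\min(x^2,M^2)$ is $2M$-Lipschitz and lies between $x^2-x^4/M^2$ and $x^2$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991), applied to this function of $u^T\xi_k$, give
$$E\epsilon_R\le C\big\{M^{-2}+M\sqrt\lambda\,\varepsilon+M\sqrt{n/r_0}\big\}.$$
Since $M$ is arbitrary, $E\epsilon_R\to0$.

Put $Q=\hat R-R_*+\epsilon_RI$. Then $0\preceq Q\preceq K(I+\hat R)$ and $\|EQ\|\to0$. For unit $u$ and $u'=(I+R_*)^{-1}u$,
$$\|\{(I+\hat R)^{-1}-(I+R_*)^{-1}\}u\|^2=\|(I+\hat R)^{-1}(Q-\epsilon_RI)u'\|^2\le2Ku'^TQu'+2\epsilon_R^2.$$
Lemma 5 gives $\Omega-R_*^{-1}\leadsto0$.

**Part (a).** Since $Z_i$ is independent of $\Omega$, we have $n^{-1}E\|(\Omega-R_*^{-1})Z_iu\|^2\to0$ uniformly in unit $u$. It follows that $H-H_*\leadsto0$ and $\sqrt n\,(U_i-U_i^*)^T\leadsto0$. With $u=H_*^{-1}a$,
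$$a^T(H^{-1}U_i-\phi_i)=u^T(U_i-U_i^*)+\{H^{-1}(H_*-H)u\}^TU_i.$$
This has mean zero given the pilot, and its second moment is $o(1/n)$ uniformly in $a$. By (9), we may replace $H^{-1}U_i$ by $\phi_i$ in the expansion (5), with an error $o_p\{(nr)^{-1/2}\}$. Lemma 1 and (10), with $R=R_*$, prove (a).

**Part (b).** Given $\Omega$, (2) yields
$$E\|(\hat H-H)u\|^2\le C\{\varepsilon^2+\lambda p/(nr_0)\}\to0.$$
The resolvent identity and Lemma 5 give $[\hat H]_{K_1}^{-1}-H^{-1}\leadsto0$.

Let $\phi^\circ=[\hat H]_{K_1}^{-1}\psi(0)$, the mean of $\hat\phi_i$ given the pilot. Then $\|\phi^\circ\|\le C\varepsilon$. Since $U_i(\beta_0)=\psi_i(0)$, Lemma 2(b,c), the fact that $\lambda\varepsilon^2\to0$, and the bound in part (a) give
$$\sup_{\|a\|=1}n\,E\{a^T(\hat\phi_i-\phi^\circ-\phi_i)\}^2\to0.\tag{16}$$
By (9), $\mathbb P_r1\to1$ in probability and $\sqrt n\,a^T(\bar\phi-\phi^\circ)=O_p(r^{-1/2})$.

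Now use the triangle inequality for the seminorm $(m^{-2}\sum_iw_i\xi_i^2/\pi_i)^{1/2}\le(C\,\mathbb P_r\xi^2)^{1/2}$. It shows that
$$(nr\,a^T\hat Va)^{1/2}=\Big\{m^{-2}\sum_iw_i\,n(a^T\phi_i)^2/\pi_i\Big\}^{1/2}+o_p(1).$$
Given $\mathcal F$, the expression in braces has mean $nr\,a^TV_*a$ and variance $O_p(1/r)$. The lower bound in Lemma 1 proves (b).

**Part (c).** Summing (16) over a basis gives $E\|\hat\phi_i-\phi_i\|^2=o(p/n)$. Lemma 1 gives $E\|\phi_i\|^2\ge cp/n$ and $E\|\phi_i\|^4\le C(p/n)^2$. Hence $\mathbb P_m\|\phi\|\ge c\sqrt{p/n}$ with probability tending to one.

Each of the two terms in the definition of $\pi_i$ is a lower bound for $\pi_i$. The triangle inequality therefore gives
$$(r\operatorname{tr}V_*)^{1/2}\le\frac{\mathbb P_m\|\hat\phi\|}{\sqrt{1-\vartheta}}+\Big(\frac{\mathbb P_m\|\hat\phi-\phi\|^2}\vartheta\Big)^{1/2}=\{(1-\vartheta)^{-1/2}+o_p(1)\}\,\mathbb P_m\|\phi\|.\qquad∎$$

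### S5 Proof of Theorem 3.4

With probability tending to one, the estimator sees at most $r'=r\{1+o(1)\}$ independent subjects, and we may give it exactly $r'$. Along a subsequence, either $qp\ge cnr$ or $n\ge cr$. In each case we reduce to the regression
$$y_k=\mu+\theta^T\zeta_k+\epsilon_k,\qquad k=1,\dots,N,\tag{17}$$
where $\zeta_k\sim\mathcal N(0,I_d)$ and $\epsilon_k\sim\mathcal N(0,1)$ are independent, $|\mu|\le1$, $\|\theta\|\le1$, and $d\ge cN$.

*Case $qp\ge cnr$.* Take $R_*=I$ and $\beta_*=(\mu,\theta^T)^T/\sqrt q$. The block means of the responses, multiplied by $\sqrt q$, follow (17) with $N=r'n/q$ and $d=p-1$. The within-block contrasts are independent noise.

*Case $n\ge cr$.* Take $\beta_*=(\mu/\sqrt n,0,\dots,0)^T$. In an orthonormal basis whose first vector is $\mathbf 1/\sqrt n$, let $e_k=(\theta^T\zeta_k+\epsilon_k,\zeta_k^T)^T$, with $\zeta_k$ independent of the covariates. The eigenvalues of $R_*$ lie in $[1/3,3]$, and $\mathbf 1^TR_*^{-1}\mathbf 1=n$. This gives (17) with $N=r'$ and $d=n-1$.

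In both cases $H_*$ is block diagonal with first entry one, so $nr(V_*)_{11}\to1$ in probability. It suffices to find parameters along which $\sqrt N(\hat\mu-\mu)$ does not converge to $\mathcal N(0,1)$.

Give $\mu$ and $\theta$ independent priors $\mathcal N(0,N^{-1/2})$ and $\mathcal N\{0,I_d/(4d)\}$. The constraints on $\mu$ and $\theta$ hold with prior probability tending to one. Let $A$ be the $N\times N$ matrix with entries $\zeta_k^T\zeta_l/(4d)$. The posterior of $\mu$ is normal with precision
$$\mathcal I=\sqrt N+\mathbf 1^T(I+A)^{-1}\mathbf 1.$$

Changing the sign of one $\zeta_k$ shows that the off-diagonal entries of $(I+A)^{-1}$ have mean zero. Also $E\operatorname{tr}A=N/4$ and $E\operatorname{tr}A^2=N(N+d+1)/(16d)\le CN$. The Cauchy–Schwarz inequality, applied to the eigenvalues, gives
$$E\,\mathcal I=\sqrt N+N-E\operatorname{tr}\{A(I+A)^{-1}\}\le\sqrt N+N-\frac{(E\operatorname{tr}A)^2}{E\operatorname{tr}A+E\operatorname{tr}A^2}\le(1-c')N$$
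for some $c'>0$ and all large $N$.

Let $\Phi$ be the standard normal distribution function. An interval of half-length $N^{-1/2}$ has posterior probability at most $2\Phi(\sqrt{\mathcal I/N})-1$. By concavity, the prior average of $\Pr(\sqrt N|\hat\mu-\mu|\le1)$ is at most $2\Phi(\sqrt{1-c'})-1$. Some admissible parameter therefore has coverage at most this value plus $o(1)$, which stays below $2\Phi(1)-1$. ∎

### S6 The dependence index

**Lemma 6.** *(a) If the visits split into independent blocks of size at most $q$, then $\lambda\le Cq$.*

*(b) If the maximal correlation between $(x_j)_{j\le t}$ and $(x_j)_{j\ge t+k}$ is at most $\varrho(k)=Ke^{-k/K}$ for all $t$ and $k$, then $\lambda\le C$.*

*Proof.* Let $\Sigma$ be the covariance matrix of the $2n$ variables $f_j,h_l$ in (2). Then $\operatorname{tr}\Sigma\le2n$. Moreover, $\|\Sigma\|\le Cq$ in case (a) and $\|\Sigma\|\le C$ in case (b).

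Centre the variables. The resulting linear terms have variance at most $Cn\|\Sigma\|$. The variance of the quadratic term is the sum of two trace terms, each at most $\|\Sigma\|_F^2\le2n\|\Sigma\|$ in absolute value, and
$$\sum M_{jl}M_{j'l'}\operatorname{cum}(f_j,h_l,f_{j'},h_{l'}).$$

In case (a), a cumulant vanishes unless all four indices lie in one block $B$. The sum over $B$ is the variance of that block's quadratic form minus its two trace terms, so it is $O(|B|^2)$. The total is $O(qn)$.

In case (b), consider centred conditional expectation across a gap of length $k$. It has norm at most $\varrho(k)$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^4$ is at most $C\varrho(k)^{1/2}$. Splitting four indices at their largest gap $k$ therefore bounds the cumulant by $C\varrho(k)^{1/2}$. There are at most $Cn(k+1)^2$ such quadruples, and $|M_{jl}|\le1$, so the total is $O(n)$. ∎
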